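# A Short Proof of Strong Convergence for a Modified Proximal Point Algorithm in Complete CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phuengrattana, Onjai-uea and Cholamjiak proved that a Halpern-type proximal point algorithm in a complete CAT(0) space converges strongly to a common fixed point of a sequence of nonexpansive mappings that also minimizes a proper, convex and lower semi-continuous function. We give a short, self-contained proof, which obtains the limit by minimizing a weighted mean of squared distances. It needs no asymptotic regularity, Banach limits, implicit iteration or weak compactness, and it removes three of the four summability hypotheses. It suffices that a solution exists, the anchor parameters satisfy Wittmann's conditions, the relaxation and proximal parameters stay away from zero, and the mappings converge pointwise to a mapping whose fixed points are their common fixed points.

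**Mathematics Subject Classification.** 47H09, 47H10, 47J25, 65K10.

**Keywords.** Convex minimization, Proximal point algorithm, Halpern iteration, Weighted means, CAT(0) spaces.

## 1. Introduction

Consider the problem of minimizing a proper, convex and lower semi-continuous function $f$ on a complete CAT(0) space $(X,d)$. The proximal point algorithm approaches it through the iteration

$$x_{n+1}=\operatorname*{argmin}_{y\in X}\Big[f(y)+\frac1{2\lambda_n}d(y,x_n)^2\Big].$$

In Hilbert spaces the method goes back to Martinet [19] and Rockafellar [21]. It converges weakly if $f$ has a minimizer and $\inf_n\lambda_n>0$, but Güler [13] showed that strong convergence can fail. Kamimura and Takahashi [15] restored it by adding the anchor point of Halpern's iteration [14]. The basic convergence theorem for that iteration is due to Wittmann [27], whose conditions on the anchor parameters are

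**(C1)** $0<\alpha_n<1$, $\ \alpha_n\to0$, $\ \sum_{n}\alpha_n=\infty$ and $\sum_{n}|\alpha_{n+1}-\alpha_n|<\infty$.

In complete CAT(0) spaces, the proximal point algorithm was studied by Bačák [4], Halpern's iteration by Saejung [22], and their combination by Suparatulatorn et al. [25]. In 2018, Phuengrattana, Onjai-uea and Cholamjiak [20] treated a sequence $\{T_n\}$ of nonexpansive self-mappings of a closed convex set $C$ by the scheme

$$\begin{cases}
y_n=\operatorname*{argmin}\limits_{y\in C}\Big[f(y)+\dfrac1{2\lambda_n}d(y,x_n)^2\Big],\\[4pt]
z_n=\alpha_nu\oplus(1-\alpha_n)T_ny_n,\\[2pt]
x_{n+1}=\beta_nz_n\oplus(1-\beta_n)T_nz_n .
\end{cases}\tag{1.1}$$

They assumed that some common fixed point minimizes $f$, that (C1) holds, that $\beta_n\in(0,1]$ and $\lambda_n>0$ stay away from zero, and that

$$\sum_n|\beta_{n+1}-\beta_n|<\infty,\qquad\sum_n|\lambda_{n+1}-\lambda_n|<\infty,\qquad\sum_n\sup_{x\in D}d(T_{n+1}x,T_nx)<\infty\tag{1.2}$$

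for every bounded $D\subset C$. The last requirement is the AKTT condition of Aoyama et al. [3]. Their main theorem [20, Theorem 3.1] says that if, moreover, the fixed points of $T=\lim_nT_n$ are the common fixed points of the $T_n$, then $\{x_n\}$ converges strongly to the solution nearest to $u$.

Their proof has two stages. It first compares consecutive steps of (1.1) to obtain asymptotic regularity, $d(x_{n+1},x_n)\to0$. It then identifies the limit by an implicit iteration and Banach limits, following [22, 23]. For related schemes the second stage has been reworked: Kohlenbach and Leuştean [17] eliminated the Banach limits, and Dinis and Pinto [10] used a quantitative projection argument. These proofs still rest on asymptotic regularity, as does the recent one of Dumitru and Leuştean [11] in Hilbert spaces. Sipoş [24] needs no summability conditions, but he works with resolvent-type mappings rather than general nonexpansive ones. This suggests the following question.

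**Question I.** Can the convergence of (1.1) be proved directly, without first establishing asymptotic regularity?

We answer this affirmatively. Solving the basic recursive inequality for (1.1) produces a weighted mean, and (C1) makes this mean asymptotically invariant under the shift. We use the same mean to define a strongly convex function. Shift invariance forces its minimizer to be a solution, and strong convexity forces the iterates to converge to that minimizer. The argument does not use (1.2), except that $\{T_n\}$ must converge pointwise.

Several ingredients are classical. Finding a fixed point by minimizing an asymptotic distance is Edelstein's idea [12]. Asymptotically shift-invariant means come from Lorentz [18] and from nonlinear ergodic theory [6, 7], where Akatsuka et al. [1] also treated pointwise convergent sequences of mappings. The closest tool is due to Kimura and Kohsaka [16] (see also [8, Theorem 2.10]), who minimized upper limits of weighted means of squared distances in their study of proximal point algorithms. To our knowledge, what is new here is to take the weights from the Halpern recursion itself, so that a single minimization replaces both stages above.

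## 2. Preliminaries and Useful Lemmas

Throughout, $C$ is a nonempty closed convex subset of a complete CAT(0) space $(X,d)$. For $t\in[0,1]$, we write $tx\oplus(1-t)y$ for the point of the geodesic segment $[x,y]$ at distance $(1-t)d(x,y)$ from $x$. The only geometric fact we need is the inequality

$$d(v,tx\oplus(1-t)y)^2\le t\,d(v,x)^2+(1-t)d(v,y)^2-t(1-t)d(x,y)^2,\tag{2.1}$$

valid for all $v,x,y\in X$ and $t\in[0,1]$. It characterizes CAT(0) spaces among geodesic spaces; see [5, 9].

A mapping $T:C\to C$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in C$, and $F(T)$ denotes its fixed point set. We call $g:C\to(-\infty,\infty]$ *strongly convex* if

$$g(tx\oplus(1-t)y)\le tg(x)+(1-t)g(y)-t(1-t)d(x,y)^2$$

for all $x,y\in C$ and $t\in(0,1)$. Omitting the last term gives the definition of a *convex* function. The first lemma is standard (cf. [5]), and we include its proof.

**Lemma 2.1.** *Let $g:C\to(-\infty,\infty]$ be proper, lower semi-continuous, strongly convex and bounded below. Then there is $p\in C$ such that*

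$$g(p)+d(p,v)^2\le g(v),\qquad\forall v\in C.$$

*Proof.* Let $m=\inf g$. Strong convexity with $t=\frac12$ gives $d(x,y)^2\le2(g(x)-m)+2(g(y)-m)$. Hence a minimizing sequence is Cauchy, and its limit $p$ satisfies $g(p)=m$. For $t\in(0,1)$, the inequality $g(p)\le g(tv\oplus(1-t)p)$ and strong convexity give $g(p)+(1-t)d(p,v)^2\le g(v)$. Now let $t\to0$. $\square$

Let $f:C\to[0,\infty]$ be proper, convex and lower semi-continuous, and let $\mu>0$ and $x\in C$. By (2.1), Lemma 2.1 applies to $2\mu f+d(\cdot,x)^2$. This function therefore has a unique minimizer $J_\mu x$, which satisfies the familiar inequality (cf. [2])

$$d(v,J_\mu x)^2+d(x,J_\mu x)^2+2\mu f(J_\mu x)\le d(v,x)^2+2\mu f(v),\qquad\forall v\in C.\tag{2.2}$$

Next, let $\{\alpha_n\}$ satisfy (C1), and put

$$W_0=1,\qquad W_n=\frac{W_{n-1}}{1-\alpha_n},\qquad w_n=W_n-W_{n-1}=\alpha_nW_n.$$

Then $W_n$ increases and $W_n\ge1+\alpha_1+\dots+\alpha_n\to\infty$. For a bounded real sequence $a=\{a_n\}$, define

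$$M_n(a)=\frac1{W_n}\sum_{k=1}^nw_ka_k,\qquad L(a_n)=\limsup_{n\to\infty}M_n(a).$$

For instance, $\alpha_n=1/(n+1)$ gives $w_n=1$, essentially the Cesàro means. We write $a_n\sim b_n$ if $M_n(a-b)\to0$. This is an equivalence relation on bounded sequences that respects linear combinations, and equivalent sequences have the same value of $L$.

The weights are positive, their total is $1-1/W_n$, and $W_n\to\infty$. Hence $a_n\to c$ implies $M_n(a)\to c$, and in particular $a_n-b_n\to0$ implies $a_n\sim b_n$. Also, $L$ is monotone and sublinear, and $L(a_n+c)=L(a_n)+c$ for every constant $c$.

**Lemma 2.2.** *Assume* (C1), *and let $\{a_n\}$ be a bounded real sequence.*

(i) *$a_{n+1}\sim a_n$.*

(ii) *If $\{v_n\}$ and $\{v_n'\}$ are bounded in $X$ and $d(v_n,v_n')^2\sim0$, then $d(v,v_n)^2\sim d(v,v_n')^2$ for every $v\in X$.*

(iii) *If real numbers $s_n$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_na_n$ for all $n$, then $\limsup_ns_n\le L(a_n)$.*

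*Proof.* (i) Put $\alpha_0=w_0=0$. Summation by parts gives

$$\sum_{k=1}^nw_k(a_k-a_{k+1})=-w_na_{n+1}+\sum_{k=1}^n(w_k-w_{k-1})a_k .$$

Since $w_k-w_{k-1}=\alpha_kw_k+(\alpha_k-\alpha_{k-1})W_{k-1}$, the $n$th mean of $\{a_k-a_{k+1}\}$ has absolute value at most $\sup_k|a_k|$ times

$$\alpha_n+M_n(\alpha)+\sum_{k=1}^n|\alpha_k-\alpha_{k-1}|\frac{W_{k-1}}{W_n}.\tag{2.3}$$

The first two terms tend to $0$ because $\alpha_n\to0$. The third tends to $0$ by dominated convergence, because $\sum_k|\alpha_k-\alpha_{k-1}|<\infty$ and $W_n\uparrow\infty$.

(ii) We have $|d(v,v_n)^2-d(v,v_n')^2|\le K\,d(v_n,v_n')$ for some constant $K$. By the Cauchy–Schwarz inequality, the $n$th mean of $\{d(v_k,v_k')\}$ is at most the square root of the $n$th mean of $\{d(v_k,v_k')^2\}$.

(iii) Multiplying by $W_n$ gives $W_ns_{n+1}\le W_{n-1}s_n+w_na_n$. Summing, we get $s_{n+1}\le s_1/W_n+M_n(a)$. $\square$

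## 3. Main Results

We now prove the theorem of [20] with pointwise convergence of $\{T_n\}$ in place of (1.2).

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. Let $T_n:C\to C$ be nonexpansive mappings such that*

$$\Omega=\bigcap_{n=1}^\infty F(T_n)\cap\operatorname*{argmin}_{y\in C}f(y)\ne\emptyset .$$

*Assume that $Tx=\lim_nT_nx$ exists for every $x\in C$ and that $F(T)=\bigcap_nF(T_n)$. Given $u,x_1\in C$, define $\{x_n\}$ by* (1.1), *where $\{\alpha_n\}$ satisfies* (C1) *and*

**(C2)** *$b\le\beta_n\le1$ for all $n$ and some $b>0$;*

**(C3)** *$\lambda_n\ge\lambda$ for all $n$ and some $\lambda>0$.*

*Then $\{x_n\}$ converges strongly to the unique point of $\Omega$ nearest to $u$.*

*Proof.* Subtracting a constant from $f$, we may assume that $\min f=0$.

*Step 1: Estimates in the mean.* Let $q\in\Omega$. Apply (2.2) to $y_n=J_{\lambda_n}x_n$ and (2.1) to $z_n$ and $x_{n+1}$. Since $T_n$ is nonexpansive and fixes $q$, we obtain

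$$\begin{aligned}
d(q,y_n)^2&\le d(q,x_n)^2-d(x_n,y_n)^2-2\lambda f(y_n),\\
d(q,z_n)^2&\le\alpha_nd(q,u)^2+(1-\alpha_n)d(q,y_n)^2-\alpha_n(1-\alpha_n)d(u,T_ny_n)^2,\\
d(q,x_{n+1})^2&\le d(q,z_n)^2-b\,d(z_n,x_{n+1})^2 .
\end{aligned}\tag{3.1}$$

The last line uses $d(z_n,x_{n+1})=(1-\beta_n)d(z_n,T_nz_n)$ and $\beta_n(1-\beta_n)\ge b(1-\beta_n)^2$. Chaining the three inequalities gives

$$d(q,x_{n+1})^2\le(1-\alpha_n)d(q,x_n)^2+\alpha_n\big[d(q,u)^2-(1-\alpha_n)d(u,T_ny_n)^2\big].\tag{3.2}$$

By induction, $d(q,x_n)\le\max\{d(q,x_1),d(q,u)\}$. By (3.1), the sequences $\{y_n\}$, $\{T_ny_n\}$, $\{z_n\}$ and $\{f(y_n)\}$ are then bounded too. Adding the inequalities (3.1) and using Lemma 2.2(i), we also get

$$d(x_n,y_n)^2+2\lambda f(y_n)+b\,d(z_n,x_{n+1})^2\le d(q,x_n)^2-d(q,x_{n+1})^2+\alpha_nd(q,u)^2\sim0 .$$

The three terms on the left are nonnegative, so each is equivalent to $0$. In particular, $f(y_n)\sim0$. Moreover, $d(z_n,T_ny_n)=\alpha_nd(u,T_ny_n)\to0$. Hence Lemma 2.2(i) and (ii) give, for every $v\in C$,

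$$d(v,y_n)^2\sim d(v,x_n)^2\sim d(v,x_{n+1})^2\sim d(v,z_n)^2\sim d(v,T_ny_n)^2.\tag{3.3}$$

*Step 2: Construction of a solution.* Define $\varphi:C\to\mathbb R$ by

$$\varphi(v)=L\big(d(v,y_n)^2-d(u,y_n)^2\big).$$

Since $\{y_n\}$ is bounded, $\varphi$ is bounded below and Lipschitz on bounded sets. It is strongly convex by (2.1) and the properties of $L$. Lemma 2.1 therefore provides $p\in C$ with

$$\varphi(p)+d(p,v)^2\le\varphi(v),\qquad\forall v\in C.\tag{3.4}$$

We test (3.4) at the three points $Tp$, $J_1p$ and $u$.

By (3.3) and $T_np\to Tp$,

$$d(Tp,y_n)^2\sim d(Tp,T_ny_n)^2\sim d(T_np,T_ny_n)^2\le d(p,y_n)^2 .$$

Thus $\varphi(Tp)\le\varphi(p)$, and (3.4) forces $Tp=p$.

By (2.2) with $\mu=1$, $x=p$ and $v=y_n$,

$$d(J_1p,y_n)^2+2f(J_1p)\le d(p,y_n)^2+2f(y_n)\sim d(p,y_n)^2 .$$

Thus $\varphi(J_1p)+2f(J_1p)\le\varphi(p)$, and (3.4) forces $J_1p=p$ and $f(p)=0$. Since $F(T)=\bigcap_nF(T_n)$, we conclude that $p\in\Omega$.

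Finally, $\varphi(u)=0$, so (3.4) gives

$$L\big(-d(u,y_n)^2\big)\le\varphi(p)\le-d(p,u)^2.\tag{3.5}$$

*Step 3: Convergence.* By (3.3) and $\alpha_n\to0$, we have $(1-\alpha_n)d(u,T_ny_n)^2\sim d(u,y_n)^2$. Applying Lemma 2.2(iii) to (3.2) and using (3.5), we find that

$$\limsup_{n\to\infty}d(q,x_n)^2\le d(q,u)^2-d(p,u)^2,\qquad\forall q\in\Omega .$$

Taking $q=p$ shows that $x_n\to p$. The same inequality now reads $d(q,p)^2+d(p,u)^2\le d(q,u)^2$ for all $q\in\Omega$, so $p$ is the unique point of $\Omega$ nearest to $u$. $\square$

In a Hilbert space, $\oplus$ is the usual convex combination, and Theorem 3.1 takes the following form.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $f$, $\{T_n\}$, $\Omega$ and the parameters satisfy the hypotheses of Theorem 3.1. For $u,x_1\in C$, the sequence defined by*

$$z_n=\alpha_nu+(1-\alpha_n)T_n\Big(\operatorname*{argmin}_{y\in C}\Big[f(y)+\frac{\|y-x_n\|^2}{2\lambda_n}\Big]\Big),\qquad x_{n+1}=\beta_nz_n+(1-\beta_n)T_nz_n$$

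*converges in norm to the metric projection of $u$ onto $\Omega$.*

**Remark 3.3.**

(i) Under the AKTT condition, $\{T_nx\}$ is Cauchy for each $x\in C$, and the mapping $T$ of [20] is by definition its limit. Hence Theorems 3.1 and 3.2 contain [20, Theorems 3.1 and 3.2] in full.

(ii) Besides its estimate of $d(x_{n+1},x_n)$, the proof in [20] imports several results: the resolvent identity, nonexpansiveness of resolvents, a description of $F(T\circ J_\lambda)$, convergence of the implicit iteration, and two results on Banach limits. None of these is used above. Even the existence of a nearest point of $\Omega$ is obtained as a conclusion.

(iii) The condition $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ is used only for the last term of (2.3). It may be replaced by Xu's condition [28] $\alpha_{n-1}/\alpha_n\to1$, since that term is at most the $n$th mean of $\{|1-\alpha_{k-1}/\alpha_k|\}$.

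## 4. Applications and Examples

Taking $f=0$ and $\beta_n=1$ in Theorem 3.1 gives Halpern's iteration for a sequence of mappings. Pointwise convergence takes the place of the AKTT condition used in [3, 22].

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space. Let nonexpansive mappings $T_n:C\to C$ converge pointwise to $T$, with $F(T)=\bigcap_nF(T_n)\neq\emptyset$. If $u,x_1\in C$ and* (C1) *holds, then the sequence $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)T_nx_n$ converges strongly to the point of $F(T)$ nearest to $u$.*

The first example shows that Theorem 3.1 is strictly more general than the theorem of [20].

**Example 4.2.** Let $C$ be the Hilbert space $\ell^2\times\mathbb R$, and let $P_n$ be the projection of $\ell^2$ onto its first $n$ coordinates. Put

$$T_n(x,s)=(-P_nx,s),\qquad f(x,s)=\max\{|s|-1,0\},$$

$$\alpha_n=\frac1{n+1},\qquad\beta_n=\frac{3+(-1)^n}4,\qquad\lambda_n=2+(-1)^n .$$

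Then $T(x,s)=(-x,s)$, $F(T)=F(T_n)=\{0\}\times\mathbb R$ and $\Omega=\{0\}\times[-1,1]$. Theorem 3.1 applies, although all three series in (1.2) diverge when $D$ is the closed unit ball.

The second example shows that neither the lower bound on $\beta_n$ nor the remaining summability condition can simply be deleted.

**Example 4.3.** Let $C=\mathbb R$, $f=0$, $T_nx=-x$ and $u=1$, so that $\Omega=\{0\}$.

(a) If $\beta_n=0$ and $x_1=-1$, then $x_n=-1$ for all $n$.

(b) Let $\beta_n=1$, $x_1=1$, $\alpha_{2k}=1/(k+1)$ and $\alpha_{2k-1}=\alpha_{2k}/4$. All of (C1) holds except $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$. If $x_{2k-1}\ge\frac12$, then with $a=\alpha_{2k}$,

$$x_{2k+1}=a-(1-a)\frac a4+(1-a)\Big(1-\frac a4\Big)x_{2k-1}\ge\frac{3a}4+\frac12\Big(1-\frac{5a}4\Big)\ge\frac12 .$$

So $\{x_n\}$ does not converge to $0$. See Suzuki [26] for a study of necessary conditions on $\{\alpha_n\}$.
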